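\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{titlesec}

\numberwithin{equation}{section}
\titleformat*{\section}{\large\bfseries}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\large Short proofs of the density of states formula and the mesoscopic
eigenvalue law for the Anderson model when the single site distribution
has a Cauchy factor}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
We give short proofs of two theorems of Dolai on the Anderson model on
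$\ell^2(\Z^d)$ whose single site distribution is a Cauchy distribution convolved
with an arbitrary probability measure. The exact formula for the density of
states, and hence its smoothness, follows from the fact that a holomorphic
function invariant under real translations is constant. The almost sure limit
of the eigenvalue counts in windows of length $(2L+1)^{-\gamma}$, in a cube of side
$2L+1$, then follows from interlacing when $d\ge2$ and $0<\gamma<\frac{d-1}{2}$.
This contains the original range $0<\gamma<\frac{d-1}{2d}$. A separate argument in
the appendix extends the limit to $d\ge1$ and $0<\gamma<d$.

\medskip
\noindent{\bf MSC (2020):} 47B80, 82B44, 81Q10, 60B20.\\
{\bf Keywords:} Anderson model, Lloyd model, density of states, mesoscopic
eigenvalue statistics.

\section{Introduction}

The Anderson model on $\ell^2(\Z^d)$ is the random self-adjoint operator
\begin{equation}\label{model}
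(H^\omega u)(n)=\sum_{|k-n|=1}u(k)+\omega_n\,u(n),
\end{equation}
with i.i.d.\ real variables $\omega_n$. Their law is called the single site
distribution (SSD). Throughout, the SSD of $H^\omega$ is $\mu_1*\mu_2$, where
$\mu_2$ is an arbitrary probability measure on $\R$ and $\mu_1$ has the Cauchy density
\[
g(x)=\frac{\lambda}{\pi(x^2+\lambda^2)},\qquad \lambda>0 .
\]
We write $h^{\omega_2}$ for the operator \eqref{model} with SSD $\mu_2$, and
$\{e_n\}$ for the standard basis.

Let $H^\omega_L$ and $h^{\omega_2}_L$ be the compressions of these operators to
the cube $\Lambda_L=\{-L,\dots,L\}^d$, and put
\[
r=2L+1,\qquad N=r^d .
\]
Let $E_1,\dots,E_N$ be the eigenvalues of $H^\omega_L$, with multiplicity.
It is classical that, for any SSD, the measures $N^{-1}\sum_j\delta_{E_j}$ almost
surely converge weakly to a non-random probability measure \cite{CL,Kir}.
The limit is the density of states measure (DOSm), and its distribution function
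is the integrated density of states (IDS). We denote the DOSm of $H^\omega$ by $\nu$
and that of $h^{\omega_2}$ by $\nu_2$, and we set $\hat\nu(t)=\int e^{-itx}d\nu(x)$.

Our purpose is to give simpler proofs of the two main results of Dolai \cite{D}.
The first is \cite[Theorem 1.1]{D}.

\begin{thm}\label{thm1}
For every $d\ge1$, $\lambda>0$ and probability measure $\mu_2$,
\begin{equation}\label{ft}
\hat\nu(t)=e^{-\lambda|t|}\,\E\big\langle e_0,e^{-ith^{\omega_2}}e_0\big\rangle,
\qquad t\in\R .
\end{equation}
\end{thm}

\begin{cor}\label{smooth}
The measure $\nu$ has the density $\rho=g*\nu_2$, which is strictly positive and
infinitely differentiable. If $\nu_2$ has a density, then $\rho$ converges to
it in $L^1(\R)$ as $\lambda\downarrow0$.
\end{cor}

The second result concerns the eigenvalues at distance of order $r^{-\gamma}$
from a fixed energy $E$. They are described by the random measure
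\begin{equation}\label{meas}
\mu^\omega_{E,L}=\frac1{r^{d-\gamma}}\sum_{j=1}^N\delta_{r^\gamma(E_j-E)} .
\end{equation}
We write $\mathcal L$ for Lebesgue measure. Vague convergence means convergence
of the integrals of all compactly supported continuous functions.

\begin{thm}\label{thm2}
Let $d\ge2$, $0<\gamma<\frac{d-1}{2}$ and $E\in\R$. Then, almost surely,
\begin{equation}\label{vague}
\mu^\omega_{E,L}\longrightarrow\rho(E)\,\mathcal L
\quad\text{vaguely as }L\to\infty .
\end{equation}
\end{thm}

\begin{cor}\label{count}
Under the same assumptions, for all real $a<b$, almost surely
\[
\lim_{L\to\infty}
\frac{\#\{j:\ E+ar^{-\gamma}\le E_j\le E+br^{-\gamma}\}}{(b-a)\,r^{d-\gamma}}
=\rho(E).
\]
\end{cor}

\begin{rem}
Theorem \ref{thm2} contains \cite[Theorem 1.6]{D}, which assumes $d\ge2$,
$0<\gamma<\frac{d-1}{2d}$ and $\rho(E)>0$. With more work, \eqref{vague} can be
proved for all $d\ge1$ and $0<\gamma<d$. This is Theorem \ref{thm3} in the
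appendix, and nothing else in the paper depends on it. At $\gamma=d$ the measures
\eqref{meas} are integer valued, so \eqref{vague} fails.
\end{rem}

Formulas of the type \eqref{ft} go back to Lloyd \cite{L}. The classical argument
averages the Green's function by residues, one site after another, and then
inverts the Stieltjes transform. Carmona--Lacroix \cite{CL} use a Feynman--Kac
formula. Kirsch--Krishna \cite{KK}, who allow a general unperturbed operator, and
Dolai \cite{D} expand a Trotter product into a sum over paths and average each
term. Simon \cite{S} showed that Lloyd's IDS is shared by several dependent
potentials, including the tangent potential of the Maryland model.

We keep Lloyd's idea of moving the potential into a complex half-plane, but we move
all sites together, using one parameter on which the average does not depend.
The proof needs no expansion, no contour integration and no induction over
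sites. It does not use the characteristic function of the Cauchy distribution,
which comes out as the case of a $1\times1$ matrix.

This device has close relatives. Jitomirskaya--Liu \cite{JL} compute the Lyapunov
exponent of the Maryland model by sending the phase of the tangent to $i\infty$.
Aizenman--Warzel \cite{AW} use shift invariance and analyticity to show that
boundary values of stationary scalar Herglotz functions are Cauchy distributed.
For unitary models, uniform phases give a flat density of states, see Joye
\cite{J}. We are not aware of an earlier proof of Lloyd's formula along these lines.

As for level statistics, in the localized regime Minami \cite{M} proved the Poisson
limit at $\gamma=d$, and Grinshpon \cite{G} proved a weak law of large numbers for
$0<\gamma<d$. The proof of \eqref{vague} in \cite{D} needs no localization. It cuts
$\Lambda_L$ into smaller cubes, compares resolvents across their boundaries, and
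applies the Wegner and Minami estimates. Tilings also underlie the concentration
bounds for the IDS of K\"amper--Schumacher--Schwarzenberger--Veseli\'c \cite{KSSV}.
We replace the tiling, the resolvent comparison and both estimates by one variance
bound in the whole cube. That bound combines interlacing with martingale
differences, a standard argument in random matrix theory; see Guntuboyina--Leeb
\cite{GL} and Bordenave--Caputo--Chafa\"{\i} \cite{BCC}.

\section{Proof of the results}

We start with Lloyd's formula for matrices. Inner products are linear in the
second argument.

\begin{lem}\label{key}
Let $A$ be a fixed Hermitian matrix, and let $D$ be a diagonal matrix of the same
size with i.i.d.\ diagonal entries of law $\mu_1$. Then
\begin{equation}\label{lloyd}
\E\,e^{it(A+D)}=e^{-\lambda|t|}\,e^{itA},\qquad t\in\R .
\end{equation}
\end{lem}

\begin{proof}
By taking adjoints we may assume $t\ge0$. Write $D=\lambda\tan\Theta$, where
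$\Theta$ is diagonal with independent entries uniform on $\R/\pi\Z$.
For $\im z>0$ put
\[
M_z=A+\lambda\tan(\Theta+z),\qquad F(z)=\E\,e^{itM_z}.
\]
The integrand is holomorphic in $z$ and continuous in $(z,\Theta)$, and $\Theta$
ranges over a compact torus, so $F$ is holomorphic. For real $x$, the law of
$\Theta+x$ is that of $\Theta$, so $F(z+x)=F(z)$. Hence $F'=0$, and $F$ is constant.

We compare its values at the two ends of the imaginary axis. For $y>0$,
\[
\tan(x+iy)=\frac{\sin2x+i\sinh2y}{\cos2x+\cosh2y}
\]
has positive imaginary part, and it tends to $i$ as $y\to\infty$. The positivity
gives $\|e^{itM_z}\|\le1$, because $u_t=e^{itM_z}u$ satisfies
$\frac{d}{dt}\|u_t\|^2=-2\im\langle u_t,M_zu_t\rangle\le0$.
By dominated convergence,
\[
\E\,e^{it(A+D)}=\lim_{y\downarrow0}F(iy)=\lim_{y\to\infty}F(iy)
=e^{it(A+i\lambda)}=e^{-\lambda t}e^{itA}.\qedhere
\]
\end{proof}

Let $\nu_L=\E\big(N^{-1}\sum_j\delta_{E_j}\big)$, and define $\nu_{2,L}$ in the same
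way from $h^{\omega_2}_L$. We use the two usual descriptions of the DOSm:
\begin{equation}\label{dos}
\nu_L\to\nu,\quad\nu_{2,L}\to\nu_2\quad\text{weakly},\qquad
\hat\nu_2(t)=\E\big\langle e_0,e^{-ith^{\omega_2}}e_0\big\rangle .
\end{equation}
The limits follow from the definition by bounded convergence. The identity is
the Pastur--Shubin formula \cite{CL,Kir}, valid for any SSD. Its short proof is
recalled in Proposition \ref{PS}.

\medskip
\noindent{\bf Proof of Theorem \ref{thm1}.}
The matrix $H^\omega_L$ has the law of $h^{\omega_2}_L+D$, where $D$ is as in
Lemma \ref{key} and independent of $\omega_2$. Apply the lemma at time $-t$ with
$A=h^{\omega_2}_L$, take the normalized trace and average over $\omega_2$. This gives
\begin{equation}\label{finite}
\hat\nu_L(t)=e^{-\lambda|t|}\,\hat\nu_{2,L}(t).
\end{equation}
Now let $L\to\infty$ and use \eqref{dos}. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{smooth}.}
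Lemma \ref{key} for the $1\times1$ matrix $A=0$ says that
$\hat\mu_1(t)=e^{-\lambda|t|}$. Thus \eqref{ft} means $\nu=\mu_1*\nu_2$, and this
measure has density $g*\nu_2$. The density is positive and smooth because $g$ is
positive and has bounded derivatives of all orders. The last assertion holds
because $g$ is an approximate identity as $\lambda\downarrow0$. \qed

\begin{rem}
The proof of \eqref{finite} works for any random Hermitian matrix $A$ independent
of $D$. So the expected empirical spectral distribution of $A+D$ is that of $A$
convolved with $\mu_1$, which is \cite[Corollary 1.4]{D}. Moreover, Lemma \ref{key}
does not need the entries of $\Theta$ to be independent. It is enough that their
joint law is invariant under a common shift.
\end{rem}

\noindent{\bf Proof of Theorem \ref{thm2}.}
Fix a bounded interval $I=(a,b]$, and let $X$ be the number of eigenvalues of
$H^\omega_L$ in $E+r^{-\gamma}I$. Thus $\mu^\omega_{E,L}(I)=r^{\gamma-d}X$.

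\smallskip
\emph{The mean.} By \eqref{finite}, $\nu_L$ has density $g*\nu_{2,L}$. Since $g$ is
bounded and Lipschitz and $\nu_{2,L}\to\nu_2$ weakly,
\begin{equation}\label{mean}
\begin{split}
\E\,\mu^\omega_{E,L}(I)&=\int_I(g*\nu_{2,L})(E+r^{-\gamma}x)\,dx\\
&=|I|\,(g*\nu_{2,L})(E)+O(r^{-\gamma})\longrightarrow\rho(E)\,|I| .
\end{split}
\end{equation}

\emph{The variance.} Increasing one $\omega_n$ is a positive perturbation of rank
one. By interlacing, it lowers $\#\{j:E_j\le x\}$ by $0$ or $1$ for every $x$, so it
changes $X$ by at most $1$. Order the $N$ sites, and let $X_k$ be the conditional
expectation of $X$ given the potential at the first $k$ of them. By independence,
$X_k-X_{k-1}$ is an average of changes of $X$ caused by altering only the $k$-th
site, so $|X_k-X_{k-1}|\le1$. These martingale differences are orthogonal and sum
to $X-\E X$. Hence $\Var X\le r^d$, that is,
\begin{equation}\label{var}
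\Var\mu^\omega_{E,L}(I)\le(2L+1)^{2\gamma-d}.
\end{equation}

Since $2\gamma-d<-1$, the series
$\sum_L\big(\mu^\omega_{E,L}(I)-\E\,\mu^\omega_{E,L}(I)\big)^2$ has finite expectation,
so its terms tend to zero almost surely. Together with \eqref{mean}, this shows that
almost surely $\mu^\omega_{E,L}(I)\to\rho(E)|I|$ for all $I$ with rational endpoints.
A compactly supported continuous function is a uniform limit of step functions
built from such intervals, all contained in a fixed one. This proves \eqref{vague}.
\qed

\medskip
\noindent{\bf Proof of Corollary \ref{count}.}
The ratio equals $\mu^\omega_{E,L}([a,b])/(b-a)$. Approximate $[a,b]$ from inside and
outside by half-open intervals with rational endpoints. \qed

\appendix
\section{Appendix}

For completeness we first verify the textbook identity in \eqref{dos}. The
argument is standard, and a version of it appears in the appendix of \cite{D}.

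\begin{prop}\label{PS}
For any probability measure $\mu_2$ and $t\in\R$,
\[
\Big|\hat\nu_{2,L}(t)-\E\big\langle e_0,e^{-ith^{\omega_2}}e_0\big\rangle\Big|
\le\frac{4d|t|}{r}.
\]
\end{prop}

\begin{proof}
Let $B$ be the part of $h=h^{\omega_2}$ that hops along the $2dr^{d-1}$ bonds
leaving $\Lambda_L$. Its trace norm is at most $4dr^{d-1}$. By Duhamel's formula,
$e^{-ith}-e^{-it(h-B)}$ has trace norm at most $4d|t|r^{d-1}$. The operator $h-B$
is the direct sum of $h^{\omega_2}_L$ and an operator outside $\Lambda_L$. Now average
the diagonal entries over $\Lambda_L$, take expectations, and use that
$\E\langle e_n,e^{-ith}e_n\rangle$ does not depend on $n$.
\end{proof}

The rest of the appendix goes beyond the results of \cite{D}.

\begin{thm}\label{thm3}
Let the SSD be $\mu_1*\mu_2$ as above. For every $d\ge1$, $0<\gamma<d$ and
$E\in\R$, the convergence \eqref{vague} holds almost surely.
\end{thm}

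The bound $\Var X\le N$ ignores the length of the window. To improve it we reveal
the Cauchy variables in a well chosen order. The increments are controlled by
spectral averaging and by the Ward identity \eqref{ward}. For a similar use of this
identity with resolvent martingales, see von Soosten--Warzel \cite{SW}.
Put $\kappa_s=\sum_{j=1}^s1/j$ and $\kappa_0=0$.

\begin{prop}\label{conc}
Let $A$ be a fixed real symmetric $N\times N$ matrix, let $D$ be as in
Lemma \ref{key}, and let $\eta=\im z>0$. Set
\[
W=\eta\im\Tr(A+D-z)^{-1},\qquad W_0=\eta\im\Tr(A-i\lambda-z)^{-1}.
\]
Then $\E\,e^{\tau(W-W_0)}\le e^{4\tau^2\kappa_NW_0}$ for all real $\tau$ with
$4|\tau|\kappa_N\le1$.
\end{prop}

\begin{proof}
For $S\subset\{1,\dots,N\}$ let $P_S$ be the coordinate projection, and put
\[
G=(A-i\lambda P_S-z)^{-1},\qquad Y=Y(A,S)=\eta\im\Tr G .
\]
We have $\|G\|\le1/\eta$, $G^{T}=G$ and
\begin{equation}\label{ward}
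\frac{G-G^*}{2i}=G(\eta+\lambda P_S)G^*=G^*(\eta+\lambda P_S)G .
\end{equation}
In particular $Y\ge\eta\lambda\sum_{k\in S}\|Ge_k\|^2\ge0$. If $|S|=s\ge1$, we can
therefore choose $k\in S$ with
\begin{equation}\label{choice}
\eta\lambda\|Ge_k\|^2\le Y/s .
\end{equation}

\emph{Revealing the site $k$.} For $x\in\R$ let $G_x$ be the matrix $G$ of the pair
$(A+xP_{\{k\}},S\setminus\{k\})$, and put $\xi(x)=\eta\im\Tr(G_x-G)$. We claim that
\begin{equation}\label{three}
|\xi|\le2,\qquad\int\xi g\,dx=0,\qquad\int\xi^2g\,dx\le Y/s .
\end{equation}
The matrix $G_x-G=-(x+i\lambda)G_xP_{\{k\}}G$ has rank one and norm at most
$2/\eta$, which gives the first claim.

By \eqref{ward}, $\im G_{kk}>0$ and $\im(G_x)_{kk}\ge\eta\|G_xe_k\|^2>0$.
Set $w=-i\lambda-1/G_{kk}$. Applying the formula for $G_x-G$ to $e_k$ gives
\[
G_xe_k=\frac{Ge_k}{G_{kk}\,(x-w)},\qquad (G_x)_{kk}=\frac1{x-w}.
\]
It follows that $\im w>0$, and that
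\begin{equation}\label{incr}
\Tr(G_x-G)=-(x+i\lambda)\langle G^*e_k,G_xe_k\rangle
=-\frac{(G^2)_{kk}}{G_{kk}}\cdot\frac{x+i\lambda}{x-w}.
\end{equation}
The product of \eqref{incr} and $g(x)$ is a constant multiple of
$(x-w)^{-1}(x-i\lambda)^{-1}$. This function has no pole in the closed lower
half-plane, so its integral vanishes. This is the second claim.

Finally, $\|G^*e_k\|=\|Ge_k\|$ because $G^T=G$. So \eqref{incr} and \eqref{choice} give
\[
\xi(x)^2g(x)\le\frac{\eta^2\lambda}{\pi}\|Ge_k\|^2\|G_xe_k\|^2
\le\frac Ys\cdot\frac1\pi\im\frac1{x-w},
\]
and the right side has integral $Y/s$. This proves \eqref{three}.
Since $e^v\le1+v+v^2$ for $|v|\le1$, we obtain
\begin{equation}\label{step}
\int e^{q(Y+\xi(x))}g(x)\,dx\le e^{(q+q^2/s)Y},\qquad|q|\le\tfrac12 .
\end{equation}

\emph{Induction.} Put $\tau_s=\tau+4\tau^2\kappa_s$ for $0\le s\le N$. Then
$|\tau_s|\le2|\tau|\le\frac12$, and so $\tau_{s-1}+\tau_{s-1}^2/s\le\tau_s$.
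We show that for every real symmetric $A$ and every $S$ with $|S|=s$,
\begin{equation}\label{ind}
\E\,e^{\tau Y(A+DP_S,\,\emptyset)}\le e^{\tau_sY(A,S)} .
\end{equation}
For $s=0$ this is an equality. For $s\ge1$, choose $k$ as in \eqref{choice} and
condition on $D_{kk}=x$. The induction hypothesis for
$(A+xP_{\{k\}},S\setminus\{k\})$ bounds the conditional expectation by
$e^{\tau_{s-1}(Y+\xi(x))}$. Now \eqref{step} and $Y\ge0$ give \eqref{ind}.
The case $s=N$ is the proposition.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm3}.}
Realize the potential on $\Z^d$ as the sum of two independent i.i.d.\ fields with
laws $\mu_1$ and $\mu_2$. Fix $\zeta$ with $\im\zeta>0$. We apply
Proposition \ref{conc}, conditionally on $\omega_2$, with $A=h^{\omega_2}_L$ and
$z=E+r^{-\gamma}\zeta$. Then
\[
N\eta=r^{d-\gamma}\im\zeta,\qquad W_0\le\frac{N\eta}{\lambda},\qquad
\frac{W}{N\eta}=\int\im\frac1{x-\zeta}\,d\mu^\omega_{E,L}(x).
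\]
As $\gamma<d$ and $\kappa_N\le1+\log N$, the values
$\tau=\pm(N\eta\kappa_N)^{-1/2}$ are admissible for large $L$. For $\varepsilon>0$,
Markov's inequality then gives
\[
\mathbb P\big(|W-W_0|>\varepsilon N\eta\big)
\le2e^{4/\lambda}\exp\big(-\varepsilon\sqrt{N\eta/\kappa_N}\,\big).
\]
This is summable in $L$, so $(W-W_0)/(N\eta)\to0$ almost surely. Also,
$W_0/(N\eta)$ differs by at most $|z-E|/\lambda^2$ from
$N^{-1}\im\Tr(h^{\omega_2}_L-E-i\lambda)^{-1}$. By the definition of $\nu_2$, the
latter tends almost surely to $\pi(g*\nu_2)(E)=\pi\rho(E)$. Hence, almost surely,
\begin{equation}\label{poisson}
\int\im\frac1{x-\zeta}\,d\mu^\omega_{E,L}(x)\longrightarrow\pi\rho(E)
\end{equation}
for all $\zeta$ in the upper half-plane with rational coordinates.

Fix such an $\omega$, and regard $d\sigma_L=(1+x^2)^{-1}d\mu^\omega_{E,L}$ as measures
on the compact space $\R\cup\{\infty\}$. Their masses are bounded, by
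\eqref{poisson} at $\zeta=i$. The function $(1+x^2)\im(x-\zeta)^{-1}$ extends
continuously to $x=\infty$. So every weak limit point $\sigma$ satisfies
\[
\int(1+x^2)\im\frac1{x-\zeta}\,d\sigma(x)=\pi\rho(E)
\]
for rational $\zeta$, and by continuity for all $\im\zeta>0$. A finite measure on
$\R\cup\{\infty\}$ is determined by these integrals; this is the uniqueness in the
Herglotz representation. Thus $d\sigma=\rho(E)(1+x^2)^{-1}dx$, and $\sigma_L$
converges weakly to this measure. Testing against $(1+x^2)f(x)$ with
$f\in C_c(\R)$ gives \eqref{vague}. \qed

\end{document}
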